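# A Short Proof of Corrected Tail Bounds for Estimating the Frequency Distribution of a Stream

Claude

*Autonomous unpublished manuscript*

**Abstract**

A useful summary of a data stream is its *frequency distribution*, which records for each $j$ how many items occur at least $2^j$ times. Yim, Yamauchi, Kijima and Yamashita estimate it by sampling the stream at each rate $2^{-j}$ and keeping a list of the $t$ smallest hash values of each sample. Their main theorem bounds the probability that the output falls below $(1-\epsilon)a_j$ or above $(1+\epsilon)b_j$, where $a_j$ and $b_j$ are explicit functions of the stream.

As printed, that theorem is false for large $t$. We give a short proof of corrected bounds that hold for every $t$, using one exact comparison with an unbiased estimator and one variance computation. The printed inequalities follow, with their constants, in three settings: whenever $t\le 2b_j$; for every $t$ on the event that the list is full, which is the case the original proof treats; and for every $t$ and every stream if each item is first replaced by $t$ distinct copies. The condition $t\le 2b_j$ cannot be relaxed to $t\le 40b_j$.

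**Keywords:** Streaming algorithm, Frequency distribution, Pairwise independence

## 1 Introduction

A network monitor sees far more addresses than it can keep counters for, yet it may need to know how many of them are rare and how many are frequent. Streaming algorithms answer such questions approximately, in one pass and with little memory.

The basic problem of this kind is the *number of distinct elements*. Bar-Yossef et al. [2] estimate it from the $t$-th smallest value of a pairwise independent hash function. Their analysis counts the hash values below a fixed threshold and applies Chebyshev's inequality. Thorup [8] develops the same reduction for subset sums. The shortest version of the analysis that we know is that of Aamand et al. [1, Section 2.1], which assumes at least $t$ distinct elements, no collisions, and hash values uniform on a real interval. Karayel [7] gives a complete, machine-checked analysis of a variant.

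The *profile* of a stream lists the number of elements of each exact frequency. Its estimation goes back to Datar and Muthukrishnan [5], and Chen, Indyk and Woodruff [3] obtain optimal space for two additive error guarantees. For *concave frequency statistics*, Cohen [4] feeds randomly sampled copies of the elements to a distinct counter. She bounds the sampling error and the counting error separately.

The *frequency distribution* is the subject of Yim, Yamauchi, Kijima and Yamashita [9], who combine sampling with the counter of [2]. Their main result [9, Theorem 3.3] consists of two tail bounds, reproduced as (2) and (3) below. We know of no analysis of these bounds other than theirs.

### Our Results

The theorem of [9] cannot be proved exactly as printed, because both of its inequalities fail for large $t$ (Proposition 3.2). A list that is not full reports the size of a random sample, and increasing $t$ does not reduce the fluctuation of that size. The proof in [9] does not consider this branch of the algorithm.

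We prove bounds for the unchanged algorithm that hold for every $t$ (Theorem 3.3). They imply the printed inequalities when $t\le 2b_j$, a condition that is best possible up to its constant. They also imply them for every $t$ on the event that the list is full. With Cohen's device of copying elements [4], the printed inequalities hold without any condition.

The use of a fixed threshold comes from [2], and the use of one indicator for both sampling and hashing comes from [9]. Our simplification is to cap and round the threshold so that the comparison with an unbiased estimator becomes exact for every injective hash function (Lemma A.1). This has three effects.

- One mean and one variance serve both tails. The proof in [9] analyzes two families of indicators, each after its own relaxation of $\epsilon$.
- None of the three assumptions of [1] is needed. Short lists and rounding need no probability estimates of their own, and the negative term of the variance pays for collisions.
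- There is no separate concentration argument for the sample, as there is in [4].

The tail bounds use only the inequalities of Chebyshev and Cauchy–Schwarz. No lemma of [9] and no theorem on distinct counting is assumed.

**Organization** Section 2 fixes notation and explains the idea. Section 3 describes the algorithms and states the results, and Section 4 concludes. All proofs are in Appendix A.

## 2 Preliminary

### 2.1 Problem Definition

Let $S=e_1,\dots,e_N$ be a nonempty stream over $[1,m]=\{1,\dots,m\}$, and let $n_e$ be the number of occurrences of $e$. Put $s=\lfloor\log_2N\rfloor$ and $C_j=\{e:n_e\ge2^j\}$. The *frequency distribution* of $S$ is the sequence $|C_0|,\dots,|C_s|$.

As in [9], an estimate of $|C_j|$ is compared with

$$
\begin{aligned}
a_j&=\max_{0\le\alpha<s-j}\ \bigl(1-\exp(-2^\alpha)\bigr)|C_{j+\alpha}|,\\
b_j&=\min_{0\le\alpha\le j}\ \Bigl\{\bigl(1-4^{-2^{-\alpha}}\bigr)|C_0|+4^{-2^{-\alpha}}|C_{j-\alpha}|\Bigr\},
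\end{aligned}
$$

where $\alpha$ ranges over integers. We set $a_s=0$. An inequality with $a_j$ in a denominator is asserted only when $a_j>0$. Every statement below concerns one arbitrary level $j\in\{0,\dots,s\}$, and $t$ is a positive integer.

Let $M$ be the least prime above $m^3$, so that $M\ge2m$. For independent uniform $u,w\in[1,M]$, define

$$h(e)=((ue+w)\bmod M)+1 .$$

For distinct $e,e'\in[1,m]$, the map $(u,w)\mapsto(h(e),h(e'))$ is a bijection of $[1,M]^2$. Hence the hash values are uniform and pairwise independent. Moreover, $h$ is injective unless $u=M$, which has probability $1/M$.

### 2.2 An Idea of Proof

When its list is full, the algorithm divides by an order statistic, whose moments are awkward under pairwise independence. A tail bound, however, only asks whether the output reaches one given number $x$.

For each $x$ we choose a rate $q$, count the sampled elements with hash value at most $qM$, and divide by $q$. This is an unbiased estimator of the expected sample size, and its variance is immediate. With the right $q$ and an injective $h$, it reaches $x$ exactly when the output of the algorithm does, whether or not the list is full.

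## 3 Algorithms

Both algorithms in this section are from [9]. Subsection 3.1 treats the sampling step. Subsection 3.2 adds hashing and gives the accuracy and space bounds.

### 3.1 Simple Algorithm

**Algorithm 1** (Simple Algorithm)

1. Start with empty sets $\widetilde C_0,\dots,\widetilde C_s$.
2. For each arrival $e_i$, use fresh fair coins to draw $\ell\in\{0,\dots,s\}$ with $\Pr[\ell\ge j]=2^{-j}$. Insert $e_i$ into $\widetilde C_0,\dots,\widetilde C_\ell$.
3. Output $|\widetilde C_0|,\dots,|\widetilde C_s|$.

Different elements use different coins. For fixed $j$, the events $e\in\widetilde C_j$ with $e\in C_0$ are therefore independent. We write

$$p_e=\Pr[e\in\widetilde C_j]=1-(1-2^{-j})^{n_e},\qquad \mu_j=\mathrm E\bigl[|\widetilde C_j|\bigr]=\sum_{e\in C_0}p_e .$$

The bounds $a_j\le \mu_j\le b_j$ below are from [9, Theorem 3.1]. We reprove them for completeness.

**Theorem 3.1.** *We have $\mu_j>1/2$ and*

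$$a_j\le\mu_j\le b_j\le m. \tag{1}$$

### 3.2 Main Algorithm

**Algorithm 2** (Main Algorithm, with parameter $t$)

1. Draw $h$ as in Section 2.1, independently of the coins.
2. Sample as in Algorithm 1. In place of $\widetilde C_j$, store the list $L_j$ of the $t$ smallest distinct values in $h(\widetilde C_j)$, or all of them if there are fewer than $t$.
3. For each $j$, output $\hat c_j=|L_j|$ if $|L_j|<t$, and $\hat c_j=tM/\max L_j$ otherwise.

We call $L_j$ *full* if $|L_j|=t$. In that case $\hat c_j\ge t$. The output $\hat c_j$ is written $|\hat C_j|$ in [9], where Theorem 3.3 asserts that for all $0<\epsilon<1$,

$$\Pr[\hat c_j>(1+\epsilon)b_j]<\frac4{\epsilon^2t}, \tag{2}$$

$$\Pr[\hat c_j<(1-\epsilon)a_j]<\frac{2b_j}{\epsilon^2ta_j}. \tag{3}$$

No restriction on $t$ is stated there, but one is needed.

**Proposition 3.2.** *There is an instance on which Algorithm 2 violates both (2) and (3). There are also instances with $t=40b_j$ and arbitrarily large $a_j$ on which it violates (3).*

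We also consider a variant that uses the copying device of [4]. The *replicated algorithm* replaces each arrival $e$ by the $t$ arrivals $(e-1)t+1,\dots,et$. It runs Algorithm 2 on the new stream, with range $[1,tm]$ and the same $t$. It keeps only the levels $0,\dots,s$ and divides their outputs by $t$.

**Theorem 3.3.** *For every $t\ge1$, every $0<\epsilon<1$ and every real $b$ with $\mu_j\le b\le m$, Algorithm 2 satisfies*

$$\Pr[\hat c_j\ge(1+\epsilon)b]<\frac1{\epsilon^2}\max\Bigl\{\frac4t,\frac1b\Bigr\}, \tag{4}$$

$$\Pr[\hat c_j<(1-\epsilon)\mu_j]<\frac1{\epsilon^2}\max\Bigl\{\frac2t,\frac1{\mu_j}\Bigr\}. \tag{5}$$

*Consequently, (2) and (3) hold in each of the following settings:*

*(i) for Algorithm 2, whenever $t\le2b_j$;*

*(ii) for Algorithm 2 and every $t$, with the events in (2) and (3) intersected with the event that $L_j$ is full;*

*(iii) for the replicated algorithm and every $t$, even without the factor $b_j/a_j$ in (3).*

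The next statement corrects [9, Corollary 3.4].

**Corollary 3.4.** *Let $0<\epsilon,\delta<1$ and $t\ge24/\epsilon^2$. Let $\hat c_j$ be the output of Algorithm 2 on a stream with $\mu_j\ge6/\epsilon^2$, or of the replicated algorithm on any stream. Then, with probability at least $2/3$,*

$$(1-\epsilon)a_j\le(1-\epsilon)\mu_j<\hat c_j<(1+\epsilon)\mu_j\le(1+\epsilon)b_j. \tag{6}$$

*The median of $\lceil15\log_2\delta^{-1}\rceil$ independent runs satisfies (6) with probability at least $1-\delta$.*

We turn to space, assuming $N<m$ as in [9]. Algorithm 2 stores $u$, $w$ and at most $t(s+1)$ hash values, which takes $\mathrm O(t\log^2m)$ bits. The replicated algorithm processes $t$ times as many arrivals and takes $\mathrm O(t\log m\log(tm))$ bits, which is the same order when $t\le m$.

With $t=\lceil24/\epsilon^2\rceil\le m$ and $\delta\le1/2$, the median in Corollary 3.4 thus takes $\mathrm O(\epsilon^{-2}\log\delta^{-1}\log^2m)$ bits. The assumption of [9] that $b_j/a_j$ is bounded is not needed for this.

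## 4 Conclusions

At any one value $x$, the estimator of [9] can be exchanged for an unbiased estimator with a fixed threshold. A single variance computation then gives both tails and shows the sampling term that the printed theorem omits. The guarantees concern $\mu_j$ and the interval $[a_j,b_j]$. As in [9], they do not give a $(1\pm\epsilon)$-approximation of $|C_j|$ itself.

## A Supplemental Proofs

Subsections A.1 and A.2 prove the positive results. Subsection A.3 gives the counterexamples, on which nothing else depends.

### A.1 Proof of Theorem 3.1

The set $\widetilde C_j$ is nonempty with probability $1-(1-2^{-j})^N\ge1-\exp(-1)$, so $\mu_j>1/2$.

Every $e\in C_{j+\alpha}$ has $p_e\ge1-\exp(-n_e/2^j)\ge1-\exp(-2^\alpha)$. Summing over these elements gives $\mu_j\ge a_j$.

By convexity, $1-z\ge4^{-z}$ for $0\le z\le1/2$. If $e\in C_0\setminus C_{j-\alpha}$, then $j\ge1$ and hence $1-p_e\ge4^{-n_e/2^j}\ge4^{-2^{-\alpha}}$. Summing over these elements gives

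$$|C_0|-\mu_j\ge4^{-2^{-\alpha}}\bigl(|C_0|-|C_{j-\alpha}|\bigr).$$

Thus $\mu_j\le b_j\le|C_0|\le m$. $\square$

### A.2 Proof of Theorem 3.3 and Corollary 3.4

Write $\mu=\mu_j$. For a real number $x$ with $0<x\le M$, define

$$q=\min\Bigl\{1,\ \frac{\lfloor tM/x\rfloor}M\Bigr\},\qquad T_x=\frac1q\,\bigl|\{e\in\widetilde C_j:h(e)\le qM\}\bigr| .$$

Since $\lfloor y\rfloor\ge y/2$ for $y\ge1$, we have $q>0$ and $1/q\le\max\{2x/t,1\}$.

**Lemma A.1.** *If $\hat c_j\ge x$, then $T_x\ge x$. The converse holds when $h$ is injective.*

*Proof.* Let $D$ be the number of distinct values in $h(\widetilde C_j)$ that are at most $qM$. Then $D\le qT_x$, with equality when $h$ is injective. It therefore suffices to show that $\hat c_j\ge x$ if and only if $D\ge qx$.

If $x\le t$, then $q=1$, and $\hat c_j$ and $D$ are either equal or both at least $t$. The equivalence follows.

If $x>t$, then $\hat c_j\ge x$ says that $L_j$ is full and $\max L_j\le\lfloor tM/x\rfloor=qM$, that is, $D\ge t$. This is equivalent to $D\ge qx$, because $D$ is an integer and $t-1\le t-x/M<qx\le t$. $\square$

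*Proof of Theorem 3.3.* Since $qM$ is an integer, $qT_x$ is a sum of pairwise independent indicators with means exactly $qp_e$, one for each $e\in C_0$. Hence

$$\mathrm E[T_x]=\mu,\qquad \mathrm{Var}[T_x]=\frac\mu q-\sum_{e\in C_0}p_e^2\ \le\ \mu\max\Bigl\{\frac{2x}t,1\Bigr\}-\frac{\mu^2}m, \tag{7}$$

where we used Cauchy–Schwarz and $|C_0|\le m$.

Take $x=(1+\epsilon)b$. Then $x\le2b\le M$ and $x-\mu\ge\epsilon b$. Lemma A.1, Chebyshev's inequality and (7) give

$$\Pr[\hat c_j\ge x]\le\frac{\mathrm{Var}[T_x]}{\epsilon^2b^2}<\frac1{\epsilon^2}\max\Bigl\{\frac4t,\frac1b\Bigr\}.$$

Take $x=(1-\epsilon)\mu$. Since $h$ is injective except with probability at most $1/M<1/m$, the same three facts give

$$\Pr[\hat c_j<x]\le\frac{\mathrm{Var}[T_x]}{\epsilon^2\mu^2}+\frac1M\le\frac1{\epsilon^2}\max\Bigl\{\frac2t,\frac1\mu\Bigr\}-\frac1{\epsilon^2m}+\frac1M<\frac1{\epsilon^2}\max\Bigl\{\frac2t,\frac1\mu\Bigr\}.$$

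This proves (4) and (5). The remaining claims follow by substitution, using (1).

(i) If $t\le2b_j$, then $1/b_j\le4/t$, and both $2/t$ and $1/\mu$ are at most $2b_j/(ta_j)$. So (4) with $b=b_j$ gives (2), and (5) gives (3).

(ii) By (i) we may assume $t>2b_j$. We may also assume $t\le m$, since otherwise $L_j$ is never full. A full list gives $\hat c_j\ge t>a_j$, so the lower event is empty. By (4) with $b=t/2$, the list is full with probability less than $4/(\epsilon^2t)$, which bounds the upper event.

(iii) The replicated stream has expected sample size $t\mu>t/2$ at level $j$. Apply (4), with $b=tb_j$, and (5) to this stream. The two maxima equal $4/t$ and $2/t$. Dividing the output by $t$ gives the claim. $\square$

*Proof of Corollary 3.4.* Apply (4) and (5) with $b=\mu$, or to the replicated stream with $b=t\mu$. In either case both maxima are at most $\epsilon^2/6$. Then (4) gives $\Pr[\hat c_j\ge(1+\epsilon)\mu]\le1/6$. Using (5) with $\epsilon'<\epsilon$ and letting $\epsilon'\to\epsilon$ gives $\Pr[\hat c_j\le(1-\epsilon)\mu]\le1/6$. Together with (1), this proves the first claim.

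The median of $r$ runs violates (6) only if at least $r/2$ of the runs do. By Hoeffding's inequality [6], a sum of $r$ independent indicators exceeds its mean by at least $\lambda r$ with probability at most $\exp(-2\lambda^2r)$, for any $\lambda>0$. With $\lambda=1/6$ and $r\ge15\log_2\delta^{-1}$, this bound is at most $\delta$, because $15/18>\ln2$. $\square$

### A.3 Proof of Proposition 3.2

Put $\gamma=1-\exp(-1)$.

For the first claim, take $S=1,1,2,3$, any $m\ge3$, $j=1$, $\epsilon=1/10$ and $t=20000$. Then $a_1=\gamma$ and $b_1=5/2$, so the right sides of (2) and (3) are both below $1/25$. The list is never full, and

$$\Pr[\hat c_1>(1+\epsilon)b_1]=\Pr[\hat c_1=3]=\frac3{16}\Bigl(1-\frac1M\Bigr)>\frac16,$$

$$\Pr[\hat c_1<(1-\epsilon)a_1]=\Pr[\hat c_1=0]=\frac1{16}.$$

For the second claim, take $n\ge2$ elements, each of frequency $2^n$, with any $m\ge n$. Let $j=n$, $\epsilon=n^{-1/2}$ and $t=40n$. Then $a_j=\gamma n$ and $b_j=n$, so the right side of (3) is $1/(20\gamma)<0.08$.

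Again the list is never full, so $\hat c_j\le|\widetilde C_j|$. The latter is binomial with $n$ trials and success probability $\gamma+\mathrm O(2^{-n})$. By the central limit theorem, as $n\to\infty$,

$$\Pr[\hat c_j<(1-\epsilon)a_j]\ge\Pr\bigl[|\widetilde C_j|<\gamma n-\gamma\sqrt n\,\bigr]\longrightarrow\Phi\Bigl(-\sqrt{\gamma/(1-\gamma)}\Bigr)>0.09,$$

where $\Phi$ is the standard normal distribution function. Thus (3) fails for all large $n$. $\square$

**Remark.** Corollary 3.4 of [9] also needs a hypothesis. For $S=1,1,2,2$, $j=1$ and $\epsilon=1/10$, it prescribes $t=2400$, and $(1-\epsilon)a_1=1.8\gamma>1$. Success then requires both elements to be sampled, which has probability $9/16<2/3$.
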